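# A SHORT, COMPUTER-FREE PROOF OF THE ENGINE COLLAPSE IN BHEP AND MMD-GAUSS FEATURE DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear encoders trained toward an isotropic Gaussian learn their features one at a time. A recent analysis of the SIGReg regularizer explains this with two results: an eigenvalue ODE for the BHEP loss, and a monotonicity theorem for its bandwidth mixture, MMD-Gauss. The second result says that, in high dimension, every saturated feature lowers both the **target** eigenvalue and the **engine** that drives the dormant features. The ODE is a short calculation, but the known proof of monotonicity is long and ends in interval arithmetic. We prove both results by hand and at full strength. The engine decrease follows from one application of Chebyshev's correlation inequality, once the mean eigenvalue is known to be below $1/\ln 2$. We obtain that bound from the level sets of a gamma density. The same argument gives a rate: with $m$ saturated features, the engine multiplied by $m+2$ decreases to a positive limit.

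## 1 INTRODUCTION

LeJEPA (Balestriero & LeCun, 2025) prevents collapse in self-supervised learning with SIGReg, a penalty on the non-Gaussianity of random projections of the embedding. Anonymous (2026), henceforth *the source paper*, studies the resulting dynamics through two deterministic surrogates: the BHEP statistic (Baringhaus & Henze, 1988) and MMD-Gauss (Zimmermann et al., 2025). Its main conclusion is that early features overshoot and then shrink, while later features emerge after growing delays.

Two mathematical statements support this conclusion. The first is the eigenvalue ODE (Theorem 1 there). The second is the strict decrease of the engine and the target along the equilibria of MMD-Gauss (Appendices L.2 and Q there). Nearly all of the difficulty lies in the second. A new feature weakens the engine, but it also shrinks the older features, which strengthens the engine again. The source paper compares these two effects through a chain of auxiliary quantities, splits the parameter range into four parts, and certifies eight numerical bounds by computer.

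In this work, we compare the two effects directly. Our contributions are:

- **A computer-free proof of monotonicity.** It uses one bound on the mean eigenvalue and one correlation inequality, and it treats all $m$ at once.
- **A rate from the same argument.** The engine is of exact order $1/(m+2)$. The source paper proves only the direction of change.
- **A scalar derivation of the ODE.** We obtain it for every bandwidth from a one-dimensional Gaussian integral. This only streamlines a calculation that was already short.

## 2 RELATED WORK

**Feature dynamics under Gaussian regularization.** The aligned linear model is due to Simon et al. (2023). An engine-brake ODE for BHEP is also announced in the abstract of Lee & Lee (2026). Senge (2026) reports early-phase growth rates for linear LeJEPA, and Das & Chaudhari (2026) evaluate SIGReg on low-rank Gaussian embeddings of fixed trace. MMD-Gauss rests on the kernel approximation of Knop et al. (2020). The only earlier proof of the engine decrease that we know is Appendix Q of the source paper. From it we keep the function $\Phi$, the implicit differentiation of its zero, and the device of centering at the sign change of its weight. All three are derived again below. That proof also uses Chebyshev's inequality, as one step in bounding an auxiliary barycenter.

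**Gamma densities and means.** Two points where a gamma density has equal height have the mode as their logarithmic mean. Pinelis (2020) uses this pairing, together with the sum and product of the two points, to study gamma tail probabilities. We combine the pairing with the bound of Carlson (1972) on the logarithmic mean. Chebyshev's inequality is classical (Hardy et al., 1952). We include the one-line proofs of both inequalities.

## 3 FROM BHEP TO MMD-GAUSS

Let $z,z'\in\mathbb R^d$ be independent embeddings, with $d\ge2$. Let $y,y'$ be standard Gaussian vectors, independent of each other and of $z,z'$.

**Definition 1** (BHEP loss)**.** *For a squared bandwidth $\eta>0$, put $c_1=2\eta$, $c_2=\eta/(1+\eta)$, $\gamma=2(1+\eta)^{-d/2}$, and*

$$L_\eta=\mathbb E\,e^{-\eta\|z-z'\|^2/2}-\gamma\,\mathbb E\,e^{-c_2\|z\|^2/2}+(1+2\eta)^{-d/2}.$$

**Definition 2** (MMD-Gauss loss)**.** *With $s=2/(2d-3)$ and $\kappa(w)=(1+s\|w\|^2)^{-1/2}$, put*

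$$L_{\rm MMD}=\mathbb E\,\kappa(z-z')-2\,\mathbb E\,\kappa(z-y)+\mathbb E\,\kappa(y-y').$$

Writing $\kappa(w)=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t}e^{-st\|w\|^2}dt$ and integrating out $y,y'$ gives

$$L_{\rm MMD}=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}e^{-t}L_{2st}\,dt. \tag{1}$$

**Assumptions.** We work in the model of the source paper. The encoder is linear and aligned with the principal components of a centered Gaussian input. Thus, up to a fixed rotation, $z=(\sigma_is_i\xi_i)_{i\le d}$, where the $\xi_i$ are independent standard normals, the $\sigma_i^2$ are input variances, and the $s_i$ are trainable. The covariance eigenvalues are $\lambda_i=\sigma_i^2s_i^2$. Training is gradient flow on the population regularizer, $\dot s_k=-\partial L/\partial s_k$. The *force* on feature $k$ is $F_k=-2\,\partial L/\partial\lambda_k$.

## 4 LEARNING DYNAMICS

Section 4.1 states the ODE. Section 4.2 introduces the equilibria of MMD-Gauss, and Section 4.3 states the monotonicity theorem. Complete proofs are in Appendices A to C.

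### 4.1 THE EIGENVALUE ODE

**Theorem 1** (Eigenvalue ODE)**.** *Under gradient flow on $L_\eta$ (proof in Appendix A),*

$$\dot\lambda_k=2\sigma_k^2\,\lambda_k\,u_k\,[\alpha-\beta\lambda_k],$$

*where $P_j=\prod_{i=1}^d(1+c_j\lambda_i)^{-1/2}$ and*

$$\alpha=c_1P_1-\gamma c_2P_2,\qquad \beta=c_1c_2(\gamma P_2-P_1),\qquad u_k=\frac1{(1+c_1\lambda_k)(1+c_2\lambda_k)}.$$

The choice $\eta=1/d$ gives Theorem 1 of the source paper.

### 4.2 THE EQUILIBRIUM LADDER

Suppose that $m$ eigenvalues equal $T=\sigma/s$ and the others vanish. As in the source paper, $\sigma$ and $s$ without subscripts are unrelated to $\sigma_k$ and $s_k$. Put $\theta=(m+2)/2$ and

$$\Phi(\omega;\sigma)=\int_0^\infty t^{1/2}\varphi(t)\,(1+4\sigma t)^{-\omega}\,dt,\qquad \varphi(t)=e^{-t}-2\sqrt2\,e^{-4t}. \tag{2}$$

As $d\to\infty$ with $m$ and $\sigma$ fixed, the MMD-Gauss force satisfies (Appendix B)

$$\frac{\sqrt\pi}{4s}F_k\longrightarrow\begin{cases}\Phi(\theta;\sigma)&\text{if }\lambda_k=T,\\ \Phi(\theta-1;\sigma)&\text{if }\lambda_k=0.\end{cases} \tag{3}$$

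The rescaled **target** is therefore the zero $\sigma(\theta)$ of $\Phi(\theta;\cdot)$. The rescaled **engine** is

$$A(\theta)=\Phi(\theta-1;\sigma(\theta)).$$

The curve $\theta\mapsto\sigma(\theta)$ is called the *equilibrium ladder*. The mean eigenvalue $mT/d$ tends to $m\sigma=2(\theta-1)\sigma$.

### 4.3 DECREASE OF THE ENGINE AND THE TARGET

**Theorem 2** (Monotonicity)**.** *For every real $\theta>1$, the function $\Phi(\theta;\cdot)$ has exactly one positive zero $\sigma(\theta)$. The functions $\sigma$ and $A$ are positive and continuously differentiable, and (proof in Appendix C)*

$$\frac{\sigma'(\theta)}{\sigma(\theta)}<-\frac1\theta,\qquad \frac{A'(\theta)}{A(\theta)}<-\frac1\theta .$$

*In particular, the target and the engine strictly decrease. As $\theta\to\infty$, we have $2\theta\sigma(\theta)\downarrow1$ and $\theta A(\theta)\downarrow\sqrt\pi/(12\sqrt3)$.*

The source paper proves the assertions about $\sigma$, together with $A>0$ and $A'<0$, for $\theta\ge3/2$.

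**The mechanism.** The weight $\varphi$ changes sign only at $t_0=\frac12\ln2$. Put $x_0=1+4\sigma t_0$, and let $\rho=-\theta\sigma'/\sigma$ measure how fast the saturated features shrink. Chebyshev's inequality gives

$$-\frac{A'}{A}\ \ge\ \ln x_0+\rho\Big(\frac1{x_0}-\frac{\theta-1}{\theta}\Big). \tag{4}$$

The coefficient of $\rho$ is positive exactly when $m\sigma<1/\ln2$, and we show that $m\sigma<13/10$. Hence no upper bound on $\rho$ is needed. The earlier proof controls $\rho$ from above through the barycenter of a tail-mass function, and its numerical work serves to bound that barycenter. Inequality (4) removes the tail-mass function, its moment generating function, the barycenter and its threshold, the comparison measure, and the certified table.

## 5 COMPARISON WITH REPORTED VALUES

The values below are computed from the MMD-Gauss (Definition 2) rows of Table 4 in the source paper, where $d=128$ and $\alpha_0$ is the force on a dormant feature. They play no part in the proofs.

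| $m$ | 1 | 2 | 4 | 8 | 32 | 96 |
|---|---|---|---|---|---|---|
| $10^3(m+2)\alpha_0$ | 9.72 | 7.08 | 5.27 | 4.20 | 3.34 | 3.15 |
| $(m+2)T$ | 403 | 279 | 206 | 167 | 137 | 131 |
| mean eigenvalue | 1.049 | 1.091 | 1.075 | 1.046 | 1.011 | 1.001 |

The first two rows decrease toward the values suggested by Theorem 2, namely $10^3\cdot2s/3^{3/2}\approx3.04$ and $1/s=126.5$. The last row stays below $13/10$.

## 6 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

The engine collapse follows from two facts: the weight $\varphi$ changes sign once, and the mean eigenvalue never overshoots by much.

Our results share the scope of those they reprove. They assume Gaussian inputs, an aligned linear encoder, and no invariance term. Theorem 2 concerns equilibria in the limit $d\to\infty$, and does not assert that a training trajectory visits them. We leave the finite-dimensional statements for MMD-Gauss and SIGReg to future work.

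## A PROOF OF THE EIGENVALUE ODE

The loss is rotation invariant, so we may take the coordinates $z_i\sim\mathcal N(0,\lambda_i)$ to be independent. We have $\mathbb E\,e^{-cz_i^2/2}=(1+c\lambda_i)^{-1/2}$, and $z-z'$ has the law of $\sqrt2z$. Hence $L_\eta=P_1-\gamma P_2+\text{const}$, and

$$F_k=\frac{c_1P_1}{1+c_1\lambda_k}-\frac{\gamma c_2P_2}{1+c_2\lambda_k}=u_k[\alpha-\beta\lambda_k]. \tag{5}$$

By the chain rule, $\dot\lambda_k=-(2\sigma_k^2s_k)^2\,\partial L_\eta/\partial\lambda_k=2\sigma_k^2\lambda_kF_k$. ∎

## B THE HIGH-DIMENSIONAL FORCE

Differentiating (1) and inserting (5) with $\eta=2st$ gives, for MMD-Gauss,

$$\frac{\sqrt\pi}{4s}F_k=\int_0^\infty t^{1/2}e^{-t}\left[\frac{\prod_i(1+4st\lambda_i)^{-1/2}}{1+4st\lambda_k}-\frac{\prod_i(1+2st(1+\lambda_i))^{-1/2}}{1+2st(1+\lambda_k)}\right]dt.$$

The bracket lies in $[-1,1]$, which justifies both the differentiation and the passage to the limit. On the spectrum of Section 4.2, since $sd\to1$, the bracket tends to

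$$(1+4\sigma t)^{-\omega}-e^{-t}(1+2\sigma t)^{-\omega},$$

with $\omega=\theta$ if $\lambda_k=T$ and $\omega=\theta-1$ if $\lambda_k=0$. Substituting $t\mapsto2t$ in the integral of the second term gives (3).

## C PROOF OF MONOTONICITY

Throughout, $\theta>1$. The bound $|\varphi(t)|\le4e^{-t}$ justifies all differentiations and limits under the $t$-integrals. We use the gamma integral

$$\int_0^\infty t^{1/2}\varphi(t)e^{-2vt}dt=\Gamma(\tfrac32)\,g(v),\qquad g(v)=(1+2v)^{-3/2}-(2+v)^{-3/2}\qquad(v\ge0). \tag{6}$$

### C.1 BOUND ON THE MEAN EIGENVALUE

**Lemma 1.** *If $2(\theta-1)\sigma\ge13/10$, then $\Phi(\theta;\sigma)<0$.*

*Proof.* Let $p(v)\propto v^{\theta-1}e^{-v/(2\sigma)}$ be the gamma probability density. Since $\int_0^\infty e^{-2vt}p(v)\,dv=(1+4\sigma t)^{-\theta}$, equation (6) and Fubini's theorem give

$$\frac{\Phi(\theta;\sigma)}{\Gamma(3/2)}=\int_0^\infty g(v)p(v)\,dv=\int_0^{\max p}\Big(\int_{\{p>\ell\}}g(v)\,dv\Big)d\ell .$$

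For $0<\ell<\max p$, the set $\{p>\ell\}$ is an interval $(a,b)$ with $0<a<b$ and $p(a)=p(b)$. It suffices to show that $\int_a^bg<0$.

The equation $p(a)=p(b)$ gives the equality in the chain

$$\frac{13}{10}\le2(\theta-1)\sigma=\frac{b-a}{\ln b-\ln a}\le\frac{a+b+4\sqrt{ab}}6\le\frac{a+b+5ab+\frac45}{6}.$$

The middle inequality is Carlson's. With $b/a=e^{2\tau}$ it reads $3\sinh\tau\le\tau(2+\cosh\tau)$, which holds coefficient by coefficient in the Taylor series. The last inequality is AM-GM. Thus $a+b+5ab\ge7$, that is,

$$\varepsilon\ge5\delta,\qquad\text{where }\ \varepsilon=a+b-2,\quad \delta=1-ab.$$

Put

$$X=(1+2a)(1+2b)=9+2\varepsilon-4\delta,\qquad Y=(2+a)(2+b)=X+3\delta .$$

Integrating the two terms of $g$ and rationalizing gives $\int_a^bg=2(b-a)\big(M^{-1/2}-N^{-1/2}\big)$, where

$$M=X\big(\sqrt{1+2a}+\sqrt{1+2b}\big)^2=X(6+2\varepsilon)+2X^{3/2},$$

$$N=Y\big(\sqrt{2+a}+\sqrt{2+b}\big)^2=Y(6+\varepsilon)+2Y^{3/2}.$$

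We need $M>N$. If $\delta\le0$, then $X\ge Y$ and $\varepsilon>2\sqrt{ab}-2\ge0$, so this is clear. If $\delta>0$, then $\varepsilon>0$ and $\sqrt Y=\sqrt{9+2\varepsilon-\delta}<3+\varepsilon/3$. The mean value theorem gives $2(Y^{3/2}-X^{3/2})\le9\delta\sqrt Y<3\delta(9+\varepsilon)$. Therefore

$$M-N>\varepsilon X-3\delta(6+\varepsilon)-3\delta(9+\varepsilon)=(9+2\varepsilon)(\varepsilon-5\delta)\ge0.\qquad∎$$

### C.2 THE LADDER AND THE TARGET

We have $\Phi(\theta;0)=\Gamma(\frac32)g(0)>0$. By Lemma 1, $\Phi(\theta;\cdot)$ has a positive zero $\sigma$, and every such zero satisfies $2(\theta-1)\sigma<13/10$. At such a zero, write

$$x=1+4\sigma t,\qquad x_0=1+2\sigma\ln2,\qquad \langle f\rangle=\int_0^\infty f(x)\,t^{1/2}\varphi(t)\,x^{-\theta}dt .$$

Then $\langle1\rangle=0$, and $\varphi(t)$ has the sign of $x-x_0$. So for every strictly increasing $f$ on $[1,\infty)$ of polynomial growth,

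$$\langle f\rangle=\langle f-f(x_0)\rangle>0. \tag{7}$$

In particular, $R:=\langle1-1/x\rangle>0$ and $A=\langle x\rangle>0$. The derivatives of the kernel are

$$\partial_\omega x^{-\omega}=-x^{-\omega}\ln x,\qquad \sigma\,\partial_\sigma x^{-\omega}=-\omega\,(1-1/x)\,x^{-\omega}. \tag{8}$$

Hence $\sigma\,\partial_\sigma\Phi(\theta;\sigma)=-\theta R<0$ at every zero. The zero is therefore unique, and it is $C^1$ in $\theta$ by the implicit function theorem. Differentiating $\Phi(\theta;\sigma(\theta))=0$ gives

$$\rho:=-\frac{\theta\sigma'}{\sigma}=\frac{\langle\ln x\rangle}{R}>1,$$

where the inequality is (7) for $f(x)=\ln x-1+1/x$. This proves $\sigma'/\sigma<-1/\theta$.

### C.3 THE ENGINE

Differentiating $A=\Phi(\theta-1;\sigma(\theta))$ with (8), and using $\langle x-1\rangle=A$, gives

$$A'=-\langle x\ln x\rangle+\rho\,\frac{\theta-1}{\theta}\,A. \tag{9}$$

Since $1/x_0-1/x$ has the sign of $\varphi$ and $\langle1/x_0-1/x\rangle=R$, the formula

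$$\mathbb E f=\frac1R\Big\langle\Big(\frac1{x_0}-\frac1x\Big)f\Big\rangle$$

defines a probability law for $x$. The function

$$q(x)=\frac{\ln x-\ln x_0}{1/x_0-1/x}=\int_0^1\frac{d\tau}{(1-\tau)/x_0+\tau/x}$$

is increasing, as the integral shows; the integral also defines $q(x_0)$. Using $\langle1\rangle=0$, we find

$$\mathbb E\,q=\rho,\qquad \mathbb E\,x=\frac{A}{x_0R},\qquad \mathbb E[xq]=\frac{\langle x\ln x\rangle-A\ln x_0}{R}.$$

For an independent copy $\tilde x$ of $x$, expanding $\mathbb E[(x-\tilde x)(q(x)-q(\tilde x))]\ge0$ gives Chebyshev's inequality $\mathbb E[xq]\ge\mathbb E\,x\;\mathbb E\,q$. In other words,

$$\langle x\ln x\rangle\ge A\Big(\ln x_0+\frac{\rho}{x_0}\Big).$$

Together with (9), this is (4).

Since $2(\theta-1)\sigma<\frac{13}{10}$ and $\frac{13}{10}\ln2<1$, we have $x_0<\theta/(\theta-1)$. So the coefficient of $\rho$ in (4) is positive. As $\rho>1$ and $x_0>1$,

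$$-\frac{A'}A>\Big(\ln x_0-1+\frac1{x_0}\Big)+\frac1\theta>\frac1\theta .$$

### C.4 THE LIMITS

By Appendix C.2, $2\theta\sigma(\theta)$ decreases to some $\zeta\ge0$, so $x^{-\theta}\to e^{-2\zeta t}$ for each $t$. Passing to the limit in $\langle1\rangle=0$ and using (6) gives $g(\zeta)=0$, hence $\zeta=1$. By Appendix C.3, $\theta A$ is decreasing, and

$$\theta A=\theta\langle x-1\rangle=4\theta\sigma\int_0^\infty t^{3/2}\varphi(t)\,x^{-\theta}dt\ \longrightarrow\ 2\int_0^\infty t^{3/2}\varphi(t)e^{-2t}dt=\frac{\sqrt\pi}{12\sqrt3}.$$

This completes the proof of Theorem 2. ∎
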